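\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\fws}{\ensuremath{\mathtt{FWS}}}
\newcommand{\cpy}{\mathtt{copy}}
\newcommand{\thn}{\mathtt{thin}}
\newcommand{\off}{\mathtt{off}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\dmax}{d_{\max}}

\title{Truth and Regret in Online Scheduling without Promptness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud provider sells time on $m$ machines to selfish jobs that arrive online
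and may misreport their arrival, deadline, length and value. Chawla, Devanur,
Kulkarni and Niazadeh showed how to compete truthfully, with optimal regret,
against the best of $n$ given truthful mechanisms, provided that in each of
them a job's outcome is unaffected by later arrivals. This assumption excludes
every mechanism in which a new job can evict or outbid an old one.

We remove the assumption. For an arbitrary family of truthful mechanisms we
give a mechanism that is exactly truthful in expectation and has the same
regret, $O(m\vmax\sqrt{T\dmax\log n})$, which is tight in all five parameters.
The given mechanisms need only be truthful in expectation themselves.

Universal truthfulness can be preserved too. The regret is unchanged if jobs
cannot overstate their deadlines. If they can, our bound grows by a factor that
depends only on $m$ and the peak number of arrivals.
\end{abstract}

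\section{Introduction}

We study the problem of choosing, online, among several mechanisms for
scheduling cloud jobs. Every job has a private time window, length and value,
and the provider wants to maximize the value of the jobs that finish on time.
It has $n$ truthful mechanisms at hand and does not know which suits the coming
workload. Can it do nearly as well as the best of them and remain truthful?

\citet{CDKN} posed this question. With $m$ machines, horizon $T$, deadlines at
most $\dmax$ after arrival and values at most $\vmax$ per unit, their main
theorem gives a truthful mechanism with regret
\begin{equation}\label{eq:rate}
O\big(m\vmax\sqrt{T\dmax\log n}\big).
\end{equation}
The theorem needs the given mechanisms to be prompt, or at least \emph{order
respecting}: a job's allocation and payment may not depend on jobs that arrive
after it. This is true of the posted prices of \citet{CDH}, which motivated
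that work. \citet{ELNS} later treated a broader class of stateful allocation
problems, again for posted prices that deal with each user on arrival. Learning
with buyers who can wait \citep{FKLMZ,KLM} has likewise been studied for posted
prices. We know of no earlier result that combines general truthful scheduling
mechanisms.

\paragraph{Beyond promptness.}
The restriction is a serious one. Suppose the provider charges a fixed price,
gives each customer a public priority, and always runs the $m$ pending jobs of
highest priority that are willing to pay. This is truthful, since a job cannot
affect which times are left over for it. It is not order respecting. Neither
are the competitive mechanisms of \citet{Porter}, \citet{HKMP} and
\citet{Azar}. In fact, for general values, no scheduler that commits to jobs on
arrival has a bounded competitive ratio \citep{LMNY}.

{\em We show that the regret \eqref{eq:rate} can be attained against every
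finite family of truthful mechanisms. They may preempt or abandon jobs and set
prices in hindsight. Our mechanism is exactly truthful in expectation in all
four parameters, never pays a job, and needs no bound on the number of jobs.}

\paragraph{Challenges.}
It is easy to stop following a mechanism, because a job cannot pretend to have
come earlier. The difficulty is in starting to follow one. A job that arrives
just before a switch can hide until after it, so it must be offered whatever it
would get by hiding. Serving it displaces other jobs, which must be compensated
in turn. \citet{CDKN} carry out these repairs in order of arrival. This works
because no job can change what its predecessors receive. In a general mechanism
any job may influence any other pending job, and there is no order in which to
proceed.

A random switching time makes the gain from hiding small, but not zero. Nor can
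we simply favor jobs that report late deadlines, since a job could claim a late
deadline and still be run early.

\paragraph{Our techniques.}
We cancel the gain from hiding with a reward for seniority. Our main tool is an
online procedure that thins an arbitrary feasible schedule. If the schedule
gives a job $k$ units by time $t$, the thinned schedule does so with
probability exactly $\gamma(t,k)$, for a fixed function $\gamma$ that grows
with $t$. The extra probability comes from service that really is delivered
late, so a false deadline does not help. A job that hides restarts its clock
and loses a constant amount of $\gamma$. Thinning with probability proportional
to the learning rate therefore outweighs any drift in the learner's weights.

Some ingredients are borrowed. Mixing in a second mechanism to cancel small
gains from lying appears in \citet{NST}. Dividing by the probability that
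capacity is available, so as to obtain an exact marginal, is in the spirit of
\citet{Alaei}. Our lazy sampling of experts follows \citet{KV} and \citet{GVW}.

\paragraph{Universal truthfulness.}
The mechanism of \citet{CDKN} remains truthful when its coins are revealed,
whereas the one just described does not. We also obtain this stronger property
for arbitrary universally truthful families. If deadlines cannot be overstated,
as \citet{Azar} assume, the regret is again \eqref{eq:rate}. For unrestricted
lies we guard each switch by a checksum of the recent arrivals, which a job
would spoil by hiding. The idea comes from hat-guessing puzzles, which
\citet{AFGHIS} applied to auctions. The regret is then \eqref{eq:rate} times
$\sqrt{1+N^{1+1/m}/m}$, where $N$ bounds the number of arrivals in $\dmax+1$
steps. We do not know whether this factor is necessary. Job lengths are
reported throughout; we do not treat the non-clairvoyant setting.

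\paragraph{Outline.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:tie} proves the
main theorem. Universal truthfulness is the subject of Section~\ref{sec:univ}.
Section~\ref{sec:lb} shows that \eqref{eq:rate} is tight.

\section{Model and definitions}\label{sec:model}

\subsection{The online job scheduling problem}

We use the clairvoyant model of \citet{CDKN}. Write $D=\dmax+1$ and assume
$2\le D\le T$. An instance $\jobs$ is a finite set of jobs. Jobs have fixed
names, ordered by $\prec$. The type $\theta_j=(a_j,d_j,l_j,v_j)$ of job $j$
consists of a window $[a_j,d_j]\subseteq[T]$ of at most $D$ time units, an
integer length $1\le l_j\le d_j-a_j+1$, and a value per unit
$v_j\in[0,\vmax]$. A job may report any type with arrival at least $a_j$.

A mechanism learns of a job at its reported arrival. At each time it gives one
unit of processing to each of at most $m$ jobs whose reported windows contain
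that time. It also sets a price $p_j\ge0$ for each job, which may depend on all
reports, including later ones. A \emph{rejected} job gets nothing and pays
nothing. Job $j$ is \emph{served} if it receives at least $l_j$ units by time
$d_j$.

\begin{itemize}[leftmargin=0pc,itemsep=3pt]
\item[] {\bf Utility:} As in \citet{CDKN}, a served job has utility
$(v_j-p_j)l_j$. Any other job has utility zero. Thus a job is billed when it
actually finishes.\footnote{Also billing a liar that finishes after its true
deadline would only make lying less attractive.} We will say when a result also
holds for \emph{up-front billing}, where the mechanism collects a nonnegative
total $P_j$ whether or not $j$ is served, and utility is
$v_jl_j\mathbf{1}[j\text{ served}]-P_j$.
\item[] {\bf Truthfulness:} A mechanism is \emph{truthful in expectation} if,
for all reports of the other jobs, the honest report maximizes a job's expected
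utility and makes it nonnegative. The expectation is over all of the
mechanism's coins. It is \emph{universally truthful} if the same holds for
every fixing of the coins. A deterministic truthful mechanism has both
properties.
\item[] {\bf Preemption:} A mechanism is \emph{non-preemptive} if each job is
either rejected or run in one interval of its reported length.
\end{itemize}

\paragraph{Regret.}
The welfare $W(\alg)$ is the sum of $v_jl_j$ over the served jobs under honest
reporting. Given $\alg_1,\dots,\alg_n$ with $n\ge2$, let
$\opt=\max_i\E[W(\alg_i)]$, so that $\opt\le m\vmax T$. The regret of $\alg$ is
the supremum of $\opt-\E[W(\alg)]$ over instances.

\paragraph{Blocks.}
Block $b$ consists of the times $(b-1)D+1,\dots,bD$. We pad the horizon with
empty time as needed. \emph{Cohort} $b$ is the set of jobs that report an
arrival in block $b$. These jobs can run only in blocks $b$ and $b+1$.

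\subsection{Learning from expert advice}

Fix rewards $r_i(c)\in[0,R]$ for experts $i\in[n]$ and rounds $c\in[K]$. We use
two standard facts. For the first, see \citet{AHK}.

\begin{lemma}\label{lem:mw}
Let $0<\eta\le1/2$, and for $c\ge0$ let $\mu(c)$ be the distribution with
$\mu_i(c)\propto\prod_{1\le c'<c}(1+\eta r_i(c')/R)$. Then
$\mu_i(c+1)\le(1+\eta)\mu_i(c)$, and
\[
\sum_{c=1}^K\sum_i\mu_i(c)r_i(c)\ \ge\
(1-\eta)\max_i\sum_{c=1}^K r_i(c)-\frac{R\ln n}{\eta}.
\]
\end{lemma}
\begin{proof}
In one round each product grows by a factor in $[1,1+\eta]$, which gives the
first claim. The sum of the products starts at $n$, and its logarithm grows by
at most $\eta\sum_i\mu_i(c)r_i(c)/R$ in round $c$. Since $\ln(1+x)\ge x-x^2$
for $x\ge0$, the final logarithm is at least $\eta(1-\eta)\sum_c r_i(c)/R$ for
every $i$.
\end{proof}

\begin{theorem}[\citealp{KV}]\label{thm:kv}
For every $C\ge0$ there is a randomized algorithm that picks $i_c$ from the
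rewards of the rounds before $c$ and guarantees
\[
\max_i\sum_c r_i(c)-\E\Big[\sum_c r_{i_c}(c)\Big]
+C\,\E\big|\{c>1:i_c\ne i_{c-1}\}\big|
=O\big(\sqrt{R(R+C)K\log n}\big).
\]
\end{theorem}

\section{Combining arbitrary truthful mechanisms}\label{sec:tie}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:main}
Let $\alg_1,\dots,\alg_n$ be truthful in expectation. For every
$\epsilon\in(0,1/4]$ there is an online mechanism \fws\ that is truthful in
expectation and, on every instance, satisfies
\[
\E[W(\fws)]\ \ge\ (1-4\epsilon)\,\opt-\frac{48\,m\vmax D\ln n}{\epsilon}.
\]
For $\epsilon=\min\{1/4,\sqrt{12D\ln n/T}\}$ its regret is at most
$28\,m\vmax\sqrt{TD\ln n}$.
\end{theorem}

We construct the thinning procedure in Section~\ref{sec:thin} and combine it
with multiplicative weights in Section~\ref{sec:fws}.

\subsection{Thinning a schedule}\label{sec:thin}

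Incentives play no role in this subsection. The input is a fixed feasible
schedule on the times $1,\dots,2D$, revealed one step at a time. It runs the
set $X_t$ of jobs at time $t$, where $|X_t|\le m$. By the end of time $t$ it
has given $x_j(t)\le D$ units to job $j$. Define
\begin{equation}\label{eq:gamma}
\gamma(t,k)=\frac{2(D+1-k)+t}{24D}\in[0,1]
\qquad(1\le t\le 2D,\ \ 1\le k\le D).
\end{equation}

\begin{lemma}\label{lem:thin}
There is a randomized online procedure whose output is always a feasible
schedule, and in which the number $y_j(t)$ of units given to $j$ by time $t$
satisfies $y_j(t)\le x_j(t)$ and
\[
\Pr[y_j(t)\ge k]=\gamma(t,k)\qquad\text{whenever }1\le k\le x_j(t).
\]
\end{lemma}

\begin{definition}\label{def:thin}
The thinning procedure works as follows.
\smallskip\hrule
\begin{enumerate}[itemsep=3pt,topsep=4pt]
\item Independently for each job $j$, \emph{mark} it with probability $1/4$ and
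draw $U_j$ uniformly from the $3D$ integers $1-2D,\dots,D$. The \emph{quota} of
$j$ is $q_j(t)=U_j+z_j(t)$, where $z_j(t)$ counts the tokens it has received by
time $t$. Job $j$ is \emph{behind} at time $t$ if $0\le q_j(t-1)<x_j(t-1)$.
\item At time $t$, hand out tokens to marked and unmarked jobs alike, using
fresh coins.
\begin{enumerate}
\item If $j\in X_t$ or $x_j(t-1)=0$, give $j$ a token with probability $1/2$.
\item Otherwise, let $L_j(t)$ be the number of marked jobs that either belong
to $X_t$, or precede $j$ under $\prec$ and are behind at time $t$. Let
$\pi_j(t)=\Pr[L_j(t)<m]$, an unconditional probability. If $L_j(t)<m$, give $j$
a token with probability $1/(2\pi_j(t))$. If not, give it none.
\end{enumerate}
\item Set $y_j(t)=\min\{x_j(t),\max\{q_j(t),0\}\}$ for marked jobs and
$y_j(t)=0$ for the others. Run $j$ at time $t$ if $y_j(t)>y_j(t-1)$.
\end{enumerate}
\hrule
\end{definition}

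\paragraph{Design choices.}
A job whose quota becomes positive late has to catch up with the input, and
needs a spare machine to do so. Step (2b) raises its quota only when one is
available. Tokens received at different times can be strongly correlated, and
we make no attempt to control this. Because $U_j$ is uniform, the probability
that the quota reaches $k$ is linear in $z_j(t)$, so only the mean of $z_j(t)$
matters. This requires $z_j(t)$ to be independent of $U_j$, which is why step
(2b) looks only at the quotas of predecessors.

\begin{lemma}\label{lem:tokens}
The procedure is well defined. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $z_j(t)$ is determined by the collection $\mathcal F_j$ consisting of all
marks, all coins of step (2), and the $U_k$ with $k\prec j$;
\item $\E[z_j(t)\mid j\text{ is marked}]=t/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard the coins of step (2) as independent uniform variables in $[0,1]$. We
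use induction on $t$, starting from $z_j(0)=0$. Suppose the claims hold at time
$t-1$.

Job $j$ is behind at time $t$ exactly when
$-z_j(t-1)\le U_j<x_j(t-1)-z_j(t-1)$. These $x_j(t-1)$ integers all lie in the
range of $U_j$, and $U_j$ is independent of $\mathcal F_j$. Hence
\[
\Pr[j\text{ is behind at time }t\mid\mathcal F_j]=\frac{x_j(t-1)}{3D}.
\]
The right side is a constant, and $\mathcal F_j$ determines both the marks and
which predecessors of $j$ are behind. So the marks and the events ``$j$ is
behind at time $t$'', over all jobs $j$, are mutually independent.

It follows that in step (2b), $L_j(t)$ is a sum of independent Bernoulli
variables and is independent of the mark of $j$. Since
$\sum_kx_k(t-1)\le2Dm$,
\[
\E[L_j(t)]\le\frac m4+\frac14\sum_k\frac{x_k(t-1)}{3D}\le\frac{5m}{12}.
\]
Markov's inequality gives $\pi_j(t)\ge7/12$, so $1/(2\pi_j(t))$ is a
probability. In both (2a) and (2b), job $j$ gets a token with probability
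exactly $1/2$ given that it is marked. This proves (ii). For (i), note that
$\mathcal F_j$ determines $L_j(t)$ and that $\pi_j(t)$ is not random.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The procedure is online. A job that the input has not yet run affects no other
job, so its early tokens can be drawn when it first appears. The number
$\pi_j(t)$ depends only on $X_1,\dots,X_t$, and can be computed by dynamic
programming from the Bernoulli parameters above.

Next we check feasibility. Both $x_j$ and $q_j$ grow by zero or one in each
step, and hence so does $y_j$. Only marked jobs run. If $j\notin X_t$ runs at
time $t$, then it is behind and has just received a token in step (2b). If
there is no such job, at most $|X_t|\le m$ jobs run. Otherwise let $j$ be the
last such job under $\prec$. Every other running job is counted in $L_j(t)$,
and $L_j(t)\le m-1$.

Finally, $y_j(t)\le x_j(t)$ by definition. For $1\le k\le x_j(t)$ we have
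$y_j(t)\ge k$ if and only if $j$ is marked and $U_j\ge k-z_j(t)$. This
threshold lies in $[1-2D,D]$. Conditioning on $\mathcal F_j$ and using
Lemma~\ref{lem:tokens},
\[
\Pr[y_j(t)\ge k]
=\frac14\,\E\left[\frac{D+1-k+z_j(t)}{3D}\,\middle|\,j\text{ is marked}\right]
=\gamma(t,k).\qedhere
\]
\end{proof}

\subsection{Reduction to experts}\label{sec:fws}

We simulate each $\alg_i$ on all the reports, whatever we do with the jobs
ourselves. Let $r_i(c)$ be the expected total reported value of the jobs that
$\alg_i$ brings to their reported length during block $c$. The expectation is
over the coins of $\alg_i$, so $r_i(c)$ is a deterministic function of the
reports made in blocks $1,\dots,c$. The jobs it counts run within blocks $c-1$
and $c$, so $r_i(c)\le R:=2m\vmax D$.

Apply Lemma~\ref{lem:mw} to these rewards with $\eta=\epsilon/24$, and put
$w(b)=\mu(b-1)$. The weights $w(b)$ depend only on reports made in blocks up to
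$b-2$.

\begin{definition}\label{def:fws}
The mechanism \emph{Follow-With-Seniority}, or \fws, gives each cohort a mode.
Its coins are independent of those of the $\alg_i$.
\smallskip\hrule
\begin{enumerate}[itemsep=3pt,topsep=4pt]
\item Draw the mode of cohort $b=1$ according to
\begin{equation}\label{eq:modes}
\Pr[\cpy_i]=(1-3\epsilon)w_i(b),\qquad
\Pr[\thn_i]=\epsilon w_i(b),\qquad
\Pr[\off]=2\epsilon.
\end{equation}
\item Obtain the mode of cohort $b+1$ from that of cohort $b$. Any probability
not listed goes to $\off$.
\begin{enumerate}
\item From $\cpy_i$, stay with probability $\min\{1,w_i(b+1)/w_i(b)\}$.
\item From $\thn_i$, move to $\off$.
\item From $\off$, move to $\thn_i$ with probability $w_i(b+1)/2$, and to
$\cpy_i$ with probability
$(1-3\epsilon)\max\{w_i(b+1)-w_i(b),0\}/(2\epsilon)$.
\end{enumerate}
\item Treat the jobs of cohort $b$ according to its mode.
\begin{enumerate}
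\item In mode $\off$, reject them.
\item In mode $\cpy_i$, use the schedule and prices of $\alg_i$.
\item In mode $\thn_i$, use the prices of $\alg_i$. Apply
Definition~\ref{def:thin}, with fresh coins, to the schedule that $\alg_i$ gives
this cohort, counting time from the start of block $b$. Discard any unit that
falls after its job's reported deadline.
\end{enumerate}
\end{enumerate}
\hrule
\end{definition}

For a deterministic family, \fws\ needs only polynomial work beyond one
simulation of each member. The same goes for a universally truthful family,
after fixing its coins.

\begin{lemma}\label{lem:modes}
The mode of every cohort $b$ has distribution \eqref{eq:modes}, and the
schedule of \fws\ is always feasible.
\end{lemma}
\begin{proof}
Since $w_i(b+1)\le(1+\eta)w_i(b)$, the probabilities in step (2c) sum to at
most $1/2+\eta/(2\epsilon)<1$. Assume \eqref{eq:modes} for cohort $b$. Then
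cohort $b+1$ has mode $\thn_i$ with probability $2\epsilon\cdot w_i(b+1)/2$,
and mode $\cpy_i$ with probability
\[
(1-3\epsilon)\big(\min\{w_i(b),w_i(b+1)\}+\max\{w_i(b+1)-w_i(b),0\}\big)
=(1-3\epsilon)w_i(b+1).
\]
At any time only two consecutive cohorts can use the machines. By step (2),
either one of them is $\off$ or both copy the same mechanism. In both cases at
most $m$ jobs run.
\end{proof}

\subsubsection{Truthfulness}

\begin{lemma}\label{lem:truth}
\fws\ is truthful in expectation.
\end{lemma}
\begin{proof}
Fix the other reports and a job $j$ of type $\theta=(a,d,l,v)$, with $a$ in
block $b$. Consider a report $\theta'=(a',d',l',v')$. If $a'>d$, the job is not
served and gains nothing. Otherwise $a'$ lies in a block $b'\in\{b,b+1\}$.
Neither $w(b)$ nor $w(b+1)$ depends on $\theta'$.

Let $u_i(\theta')$ be the job's expected utility in $\alg_i$ when it reports
$\theta'$, and let $t'=\min\{d,d'\}-(b'-1)D$. Fix the coins of $\alg_i$, and
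count time from the start of block $b'$. The job is served by $\alg_i$ exactly
when $x_j(t')\ge l$, and it is served in mode $\thn_i$ exactly when
$y_j(t')\ge l$. Its price is the same in both. By Lemma~\ref{lem:thin}, thinning
multiplies its utility by $\gamma(t',l)$ in expectation, a factor that does not
depend on the coins of $\alg_i$. So its expected utility in \fws\ is
\begin{equation}\label{eq:utility}
\sum_i\lambda_i(\theta')\,u_i(\theta'),\qquad\text{where}\quad
\lambda_i(\theta')=w_i(b')\big(1-3\epsilon+\epsilon\gamma(t',l)\big)\ge0.
\end{equation}

We claim that $\lambda_i(\theta')\le\lambda_i(\theta)$. Let $t=d-(b-1)D$ be the
value of $t'$ for the honest report. If $b'=b$, then $t'\le t$, and the claim
holds because $\gamma$ increases with time. If $b'=b+1$, then $t'\le t-D$, so
$\gamma(t',l)\le\gamma(t,l)-1/24$. The bracket in \eqref{eq:utility} is at most
$1$, and $\eta=\epsilon/24$. Therefore
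\begin{align*}
\lambda_i(\theta')
&\le(1+\eta)\,w_i(b)\big(1-3\epsilon+\epsilon\gamma(t',l)\big)\\
&\le w_i(b)\big(1-3\epsilon+\epsilon\gamma(t,l)-\epsilon/24+\eta\big)
=\lambda_i(\theta).
\end{align*}

Truthfulness of $\alg_i$ gives $u_i(\theta')\le u_i(\theta)$ and
$u_i(\theta)\ge0$. Hence
\[
\lambda_i(\theta')u_i(\theta')\le\lambda_i(\theta')u_i(\theta)
\le\lambda_i(\theta)u_i(\theta),
\]
and the last term is nonnegative. Summing over $i$ proves the lemma.
\end{proof}

The proof compares one lie at a time. So if the family resists only a
restricted set of lies, \fws\ resists the same set.

\subsubsection{Welfare}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:modes} and~\ref{lem:truth}, only the welfare bound remains.
We count just the cohorts in a copy mode. A job that $\alg_i$ completes in
block $c$ belongs to a cohort $b\in\{c-1,c\}$, and
$w_i(b)\ge(1+\eta)^{-2}\mu_i(c)\ge(1-2\eta)\mu_i(c)$. The modes are independent
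of the coins of $\alg_i$, and $\sum_cr_i(c)=\E[W(\alg_i)]$. By
Lemma~\ref{lem:mw},
\[
\E[W(\fws)]\ge(1-3\epsilon)(1-2\eta)\sum_c\sum_i\mu_i(c)r_i(c)
\ge(1-3\epsilon-3\eta)\,\opt-\frac{R\ln n}{\eta}.
\]
Substituting for $\eta$ and $R$ gives the first bound. The regret is thus at
most $m\vmax(4\epsilon T+48D\ln n/\epsilon)$. For
$\epsilon=\sqrt{12D\ln n/T}$ this equals $8\sqrt{12}\,m\vmax\sqrt{TD\ln n}$,
and $8\sqrt{12}<28$. If this value of $\epsilon$ exceeds $1/4$, then
$T<14\sqrt{TD\ln n}$ and the trivial bound $m\vmax T$ suffices.
\end{proof}

\subsection{Non-preemptive families}

Thinning can leave a job partly processed, and we used the fact that such a job
is not billed. For non-preemptive families this can be avoided.

\begin{proposition}\label{prop:np}
If every $\alg_i$ is non-preemptive, then Theorem~\ref{thm:main} holds with a
non-preemptive mechanism, and it also holds under up-front billing.
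\end{proposition}
\begin{proof}
Replace Definition~\ref{def:thin} by the following procedure. Draw $\Delta$
uniformly from $\{1,\dots,2D\}$ and toss a fair coin. On heads, keep the jobs
that the input starts at time $\Delta$ or later, and reject the rest. On tails,
delay all jobs by $\Delta$, and reject those that would miss their reported
deadlines. Both schedules are online, feasible and non-preemptive.

Let $e$ and $e'$ be the true and reported latest start times, $d-l+1$ and
$d'-l'+1$, counted from the start of the reported block. A report with $e<1$
cannot lead to service, so assume $e\ge1$. If the input starts the job at time
$s$, then for $s\le u\le e'$ the output starts it by time $u$ with probability
$\frac{s}{4D}+\frac{u-s}{4D}=\frac{u}{4D}$. So a job served by the input is
served by the output with probability $g=\min\{e,e'\}/(4D)$, and no other job
is served. An up-front bill is collected with probability $e'/(4D)\ge g$. Under
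either convention, then, expected utility is at most $g$ times the utility in
the input, with equality for the honest report.

Now $g\in[0,1]$. A lie within the true block does not increase $g$, and a
report in the next block decreases it by at least $1/4$. These are the only
properties of $\gamma(t',l)$ used in Lemma~\ref{lem:truth}. The welfare
analysis is unchanged.
\end{proof}

\section{Universal truthfulness}\label{sec:univ}

We now ask for truthfulness even against jobs that know all the coins. The
results of this section hold under both billing conventions.

\begin{theorem}\label{thm:univ}
Let $\alg_1,\dots,\alg_n$ be universally truthful.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item In the model where jobs cannot overstate their deadlines, there is a
universally truthful mechanism with regret $O(m\vmax\sqrt{TD\log n})$.
\item In the general model, for every $N\ge1$ there is a mechanism that is
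universally truthful on all instances, and has regret
\[
O\Big(m\vmax\sqrt{\big(1+N^{1+1/m}/m\big)\,TD\log n}\Big)
\]
on instances with at most $N$ arrivals in each block.
\end{enumerate}
\end{theorem}

We fix the coins of the family and assume that its members are deterministic.
This suffices, since the expectation of a maximum is at least the maximum of
the expectations.

\subsection{Reduction to experts with switching costs}

As in \citet{CDKN}, we charge each change of mechanism as a switching cost. The
difference is that a change may fail and have to be tried again. Group the
blocks into \emph{phases} of three. A job belongs to the phase of its reported
arrival, and its \emph{outcome} is its schedule together with its price.

\begin{definition}\label{def:transition}
A \emph{transition} to a mechanism $B$ is an online rule that assigns outcomes
to the jobs of one phase and declares success or failure. For every fixing of
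its coins, it must satisfy the following conditions.
\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item Its schedule is feasible and uses no time in the first block of the
phase.
\item A job that truly arrives in the phase has nonnegative utility when
honest, and gains nothing from another report within the phase.
\item Success depends only on the reports made in the first two blocks. On
success, each job is either rejected or given its outcome in $B$ on the
reported instance, and all jobs of the third block are given that outcome.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that there is a transition to each $\alg_i$, and let $Q\ge1$. Then
there is a universally truthful mechanism with regret
$O(m\vmax\sqrt{QTD\log n})$ on the instances where every transition, in every
phase, succeeds with probability at least $1/Q$.
\end{lemma}
\begin{proof}
Let the reward of $i$ in phase $\phi$ be the reported value that $\alg_i$
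completes during that phase. It is at most $R=4m\vmax D$. Choose indices
$i_\phi$ by Theorem~\ref{thm:kv} with $C=QR$. Call phase $\phi$ \emph{steady}
if $\phi=1$, or if $i_\phi=i_{\phi-1}$ and phase $\phi-1$ was steady or ran a
successful transition. Jobs of a steady phase get their outcomes in
$\alg_{i_\phi}$. Any other phase runs a transition to $\alg_{i_\phi}$ with
fresh coins.

By (T1), jobs of two different phases can share a time only in the first block
of a steady phase. By (T3), they then all follow the same schedule. So the
mechanism is feasible.

Consider a job that truly arrives in phase $\phi$. It cannot affect $i_\phi$ or
whether $\phi$ is steady. Lies within the phase do not help, by (T2) or by the
truthfulness of $\alg_{i_\phi}$. A report in a later phase can lead to service
only if the job truly arrives in the third block and is run in the first block
of phase $\phi+1$. By (T1), phase $\phi+1$ is then steady. So
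$i_{\phi+1}=i_\phi$, and phase $\phi$ is steady or successful. By (T3), the
latter is also true when the job is honest. Both reports therefore receive
their outcomes in $\alg_{i_\phi}$, and the lie does not help.

In a steady phase we complete every job that $\alg_{i_\phi}$ completes, because
such a job belongs to this phase or to the third block of the previous one. We
lose at most $R$ in any other phase. The indices are independent of the coins
of the transitions, so each change of index causes at most $Q$ non-steady
phases in expectation. Theorem~\ref{thm:kv} with $K=\lceil T/(3D)\rceil$ gives
the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}(a)]
Reject the jobs of the phase whose reported deadlines fall in its first two
blocks. Give the others their outcomes in $B$, and declare success. The
remaining jobs arrive after the first block, so (T1) holds, and (T3) is
immediate. A job that this rule rejects when honest is rejected under every
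allowed report. Any other job can obtain only rejection or an outcome of $B$.
This gives (T2), and Lemma~\ref{lem:reduction} applies with $Q=1$.
\end{proof}

\subsection{Truthful switching with a checksum}

To \emph{postpone} a job to time $s$ is to replace its reported arrival $a$ by
$\max\{a,s\}$. If its reported length no longer fits in its window, the job is
deleted and rejected.

\begin{definition}\label{def:checksum}
The checksum transition to $B$, with integer parameter $q\ge1$, works as
follows. Let $S$ be the set of jobs that report an arrival in the first block
of the phase.
\smallskip\hrule
\begin{enumerate}[itemsep=3pt,topsep=4pt]
\item Independently and uniformly, draw a color $h(j)\in\{1,\dots,q\}$ for each
job name, and a residue $\rho$ modulo $q+1$.
\item For $V\subseteq S$, form the instance $\jobs^V$ from the reported one by
postponing each job of the phase that is not in $V$. Postpone it to the start
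of the third block if at least $m$ members of $V$ have its color, and to the
start of the second block otherwise.
\item The \emph{view} of a job $j$ of the phase is $V_j=S\setminus\{j\}$. If
$\sum_{k\in V_j}h(k)\equiv\rho\pmod{q+1}$, then \emph{admit} $j$ and give it
its outcome in $B$ on $\jobs^{V_j}$. Otherwise reject it.
\item Declare success if $\sum_{k\in S}h(k)\equiv\rho\pmod{q+1}$ and no job
arriving in the second block shares its color with $m$ or more members of $S$.
\end{enumerate}
\hrule
\end{definition}

\paragraph{Design choices.}
A job's view is the same whether or not it hides, so hiding cannot improve its
treatment. The danger is that jobs with different views follow different runs
of $B$ and compete for machines. The checksum confines this conflict to a
single color, and step (2) removes that color if it is too common.

\begin{lemma}\label{lem:checksum}
If $B$ is deterministic and truthful, then Definition~\ref{def:checksum} is a
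transition to $B$.
\end{lemma}
\begin{proof}
(T1) An admitted job lies outside its own view, so it is postponed and does not
run in the first block. At the end of that block $S$ is known. We can then
replay $B$ on each relevant $\jobs^V$ and continue these runs online.

Let $\sigma=\sum_{k\in S}h(k)$. If $\sigma\equiv\rho$, no member of $S$ is
admitted, because colors are nonzero modulo $q+1$. All admitted jobs then
follow the single feasible run on $\jobs^S$. If $\sigma\not\equiv\rho$, the
admitted jobs are exactly the members of $S$ with color congruent to
$\sigma-\rho$. If there are at most $m$ of them, each can have its own machine.
If there are more, each sees at least $m$ others of its color. It is therefore
postponed to the third block, past its reported deadline, and none of them
runs.

(T2) Fix the other reports and a job $j$ of type $(a,d,l,v)$. Its view is the
same for all its reports within the phase. Hence so are the decision to admit
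it, the time $s$ to which it is postponed, and the types of all other jobs in
$\jobs^{V_j}$. If $j$ is not admitted, or if its true length does not fit in
$[\max\{a,s\},d]$, then no report leads to service and honesty yields zero.
Otherwise, since $j$ never runs before $s$, it values outcomes exactly as the
type $\bar\theta=(\max\{a,s\},d,l,v)$ does. Postponement turns the honest
report into $\bar\theta$. Any other report is either deleted or turned into a
legal report of $\bar\theta$. So (T2) follows from the truthfulness of $B$.

(T3) Step (4) reads only the first two blocks. On success, the jobs of $S$ are
rejected and all other jobs of the phase are admitted with view $S$. No arrival
time is changed in $\jobs^S$, so $\jobs^S$ is the reported instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}(b)]
Take $q=\lceil(\mathrm{e}N/m)(2N)^{1/m}\rceil$. If each block has at most $N$
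arrivals, the color condition in step (4) fails with probability at most
\[
N\binom Nm q^{-m}\le N\Big(\frac{\mathrm{e}N}{mq}\Big)^m\le\frac12.
\]
Given the colors, the checksum matches with probability $1/(q+1)$. Apply
Lemma~\ref{lem:reduction} with $Q=2(q+1)=O(1+N^{1+1/m}/m)$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

\citet{CDKN} prove a lower bound of $\Omega(\sqrt T)$ for two posted prices,
and observe how it scales with $m$, $\vmax$ and $\dmax$. For completeness we
record the dependence on $n$ as well. The construction is theirs, combined with
the usual grouping of rounds.

\begin{theorem}\label{thm:lb}
There is a family of at most $n$ deterministic, prompt, truthful mechanisms
against which every online algorithm, truthful or not, has regret
$\Omega(m\vmax\min\{T,\sqrt{TD\log n}\})$.
\end{theorem}
\begin{proof}
Put $H=\lfloor D/2\rfloor$, $K=\lfloor T/(2H)\rfloor$,
$g=\min\{K,\lfloor\log_2n\rfloor\}$ and $s=\lfloor K/g\rfloor$. Use $g$ groups
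of $s$ rounds, each round lasting $2H$ steps. A round has up to three batches
of $mH$ unit jobs, presented in the following order. The first has value
$\vmax/2$, and its window is the first half of the round. The second has value
$\vmax$, and its window is the whole round. The third has value $\vmax$, its
window is the second half, and it appears with probability $1/2$, independently
in each round.

Suppose an online algorithm serves $k$ jobs of the first batch. It earns at
most $\vmax(mH+k/2)$ in the round if the third batch is absent, and at most
$\vmax(2mH-k/2)$ if it is present. Since $k$ is fixed before this is known, the
expectation is at most $\frac32mH\vmax$.

The family has one member for each way of assigning the price $\vmax/4$ or
$3\vmax/4$ to the times of each group, with price $\vmax$ at any remaining
time. A member rejects all reports of length above one. It gives each arriving
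unit job the cheapest free time in its window, earliest first among ties,
provided the job's value covers the price. This is prompt and truthful. In one
round the low price earns $\frac32mH\vmax$. The high price earns
$(\frac32\pm\frac12)mH\vmax$, with a uniformly random sign.

Let $Y$ be a sum of $s$ independent uniform signs. By H\"older's inequality,
$\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{s/3}$. The best member uses the
better price in every group, so the expected regret is at least
\[
\tfrac12mH\vmax\cdot g\,\E\max\{Y,0\}
=\Omega\big(mH\vmax\sqrt{gK}\big)
=\Omega\big(m\vmax\min\{T,\sqrt{TD\log n}\}\big).\qedhere
\]
\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:lb}, the optimal regret of a
truthful-in-expectation mechanism against a worst-case family of $n$ truthful
mechanisms is $\Theta(m\vmax\min\{T,\sqrt{T\dmax\log n}\})$, whether or not the
family is required to be prompt.

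\end{document}
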